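# Certified Corruption Budgets for Every Hypothesis: Adaptive Rigging Is No Stronger than Random Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A corruption tolerance is a number $\widehat B_t$ published with a statistical claim. With high probability, at all times, the claim is correct unless more than $\widehat B_t$ records were corrupted. Khosravi and Huo (2026) introduced it and found its best growth rate for claims about a win probability. We treat every claim about the law of i.i.d. records, on any standard Borel space. Any tolerance that is valid against random contamination can be converted into one that is valid against adaptive attackers, and the conversion loses nothing in growth rate, under all alternatives at once. The attackers may forge, alter or withhold records, and may look ahead by any known amount. A classical robust test on $n$ records yields such a certificate after $O(n^2)$ records, whatever the size of the sample space, and the exponent $2$ is optimal. Unlimited foresight breaks the equivalence: it can cut the attainable rate from $1$ to an arbitrarily small number. Once the attacker must produce a short opening stretch without it, however, foresight costs only a constant factor in records. The proofs rest on an exchange lemma, which swaps an adversarially chosen part of a sample for spare records and leaves the sample exactly i.i.d.

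## 1 Introduction

Public data streams are read while they grow, and attackers can watch what is concluded from them. For leaderboards of AI models, Khosravi and Huo (2026) proposed publishing each claim together with the number of corrupted records it withstands. They showed that for a win probability $\frac12+\delta$ this number can grow by nearly $2\delta$ forged or $\delta$ flipped votes per record, and no faster. In their setting the best attack on i.i.d. votes is as simple as tossing a coin for each record.

Many claims are not about a win probability. A record may contain a prompt, two answers and a vote. The claim may be that a model's answers are diverse, that votes depend on more than answer length, or that a fitted ranking model is wrong. For such claims, robust statistics offers tests that remain valid when the *distribution* is contaminated and the records stay independent and identically distributed (i.i.d.).

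An adaptive attacker is not covered by these tests. It can make a forged record depend on genuine ones, and a rich record can carry unlimited information about them. General reductions from adaptive to random contamination therefore pay for the size of the sample space (Blanc and Valiant, 2025), and on infinite spaces no such reduction exists (Lechner et al., 2025). This suggests that the optimal tolerance for a general claim might be far below what random contamination allows.

We show that it is not. Two features of the certificate setting make the difference. The attacker acts in time, so early records cannot depend on genuine values that come much later. And a certificate must be valid under attack, but is asked to grow only on an unattacked stream. Our method uses both. It keeps the first records as a *reserve*, without trusting them. It then checks each later block: whichever records of the block are discarded, the rest must be completable from the reserve to a sample on which the classical test still rejects.

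**Contributions.** (i) We prove that, for every null hypothesis, the growth rates attainable against adaptive attackers are exactly those attainable against random contamination. (ii) We bound the time the conversion takes. It is quadratic from a classical robust test and linear from a test that already withstands online attackers, with no dependence on the sample space. (iii) We characterize the attainable rates and derive confidence sets indexed by the corruption budget. (iv) We show that the quadratic delay is necessary, and that the equivalence fails against unlimited foresight.

## 2 Problem Formulation

### 2.1 Records, claims and the null hypothesis

The *genuine values* $X_1,X_2,\dots$ are i.i.d. with law $P$ on a standard Borel space $\mathcal X$. The null hypothesis is an arbitrary set $\mathcal P$ of laws, and the claim is that $P\notin\mathcal P$.

An attacker goes through the genuine values in order and delivers the *records* $W_1,W_2,\dots$ to the platform. It can deliver the next value unchanged, or make one of three *moves*. It can *insert* a forged record, *replace* the next value by a record of its choice, or *withhold* the next value. Its *menu* is the set of moves it may use. When record $t$ is delivered, $N_t$ moves have been made and $h(t)$ genuine values have been used up. Both are finite, and $h(t)\le t+N_t$.

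### 2.2 Classes of attackers

Attackers know $P$ and the platform's method. They have private randomness, independent of the genuine values, and no limit on their number of moves.

- A *memoryless* attacker repeats one step independently. With a fixed probability it inserts a draw from a fixed law $H$. Otherwise it takes the next value and, with probabilities that depend only on that value, delivers it, replaces it by a draw from $H$, or withholds it. The records are then i.i.d. With insertions alone this is the contamination model of Huber (1964).
- An attacker has *lookahead $L$*, for a function $L$ into the nonnegative integers, if the following holds for all $s$ and $a$. The event $\{h(s)=a\}$, and on it the records $W_1,\dots,W_s$, are determined by $X_1,\dots,X_{a+L(s)}$ and the private randomness. The values after position $h(s)+L(s)$ are then i.i.d. and independent of $W_1,\dots,W_s$. An attacker is *online* if $L=0$.
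- An *offline* attacker sees all genuine values before acting.

An attacker has a *blind start* of length $s_0$ if it meets the online condition for all $s\le s_0$. Afterwards it may see everything. Memoryless attackers are online. With insertions and replacements, online and offline attackers correspond to the classes $\mathsf V$ and $\mathsf O$ of Khosravi and Huo (2026).

### 2.3 Corruption tolerance and robust tests

**Definition 2.1** (Khosravi and Huo, 2026). Let $\widehat B_t\in\{-1,0,1,\dots\}$ be a measurable function of $W_1,\dots,W_t$. The sequence is an *$\alpha$-valid tolerance* against a class of attackers if
$$\mathbb P(\exists\,t:\ \widehat B_t\ge N_t)\le\alpha$$
for every $P\in\mathcal P$ and every attacker in the class.

We call the event $\widehat B_t\ge N_t$ a *false statement*. "Under $Q$" means that the records are i.i.d. with law $Q$. A tolerance *attains rate* $\rho$ at $Q$ if $\liminf_t\widehat B_t/t\ge\rho$ almost surely under $Q$.

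A *test* on $n$ records is a measurable map $\phi:\mathcal X^n\to[0,1]$, and its power at $Q$ is $F(Q)=\int\phi\,dQ^n$. Write $d$ for total variation distance. The test is *$\eta$-robust* if
$$F(Q')\le\tfrac14\quad\text{whenever } d(Q',P)\le\eta\text{ for some }P\in\mathcal P.$$
This classical notion involves only i.i.d. data. The test is *$\eta$-robust online* if
$$\mathbb E\big[\phi(W_1,\dots,W_n)\mathbf 1\{N_n\le\eta n\}\big]\le\tfrac14$$
for every $P\in\mathcal P$ and every online attacker that only replaces. If $\widehat B$ is $\frac14$-valid against such attackers, then $\mathbf 1\{\widehat B_n\ge\eta n\}$ is $\eta$-robust online.

## 3 Related Work

**Robust sequential tests fix the contamination level.** Huber (1965) made the likelihood ratio test robust. Wang and Ramdas (2023) and Saha and Ramdas (2024, 2026) give anytime-valid procedures for a total variation neighborhood fixed in advance. Inouzhe (2026) bounds the contamination level between two i.i.d. samples by betting. Khosravi and Huo (2026) count corrupted records and allow bursts, for the null that a conditional mean is at most $\frac12$. Without corruption, Ramdas (2026) characterizes sequential testability and attainable growth rates for arbitrary i.i.d. hypotheses by countable families of finite-sample tests. Our Corollary 5.3 is a counterpart for tolerances.

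**Reductions between attackers depend on the sample space.** Following Blanc et al. (2022), Blanc and Valiant (2025) show that subsampling turns an $n$-sample algorithm for random contamination into one for offline attackers, using $O(n^4\log^2|\mathcal X|)$ samples at constant error. Their theorem covers all tasks and also protects true hypotheses from attack. Ours is one-sided and needs a blind start, but it has no $|\mathcal X|$, has the optimal exponent, and is valid at all times. Canonne et al. (2023) give a polynomial separation between the two kinds of attacker, and Lechner et al. (2025) an infinite one. For two simple hypotheses, Vallinayagam et al. (2026) prove equivalence up to constants, given a small slack in the budget. Managoli et al. (2025) study a related one-sided problem for two simple hypotheses, in which a test may abstain only under attack.

**Several tools are borrowed.** Part (c) of Lemma A.2 is the correlation rounding argument of Montanari (2008) and Raghavendra and Tan (2012), which Blanc and Valiant (2025) brought to this area. The example in Theorem 5.5 adapts their support-size example. Theorem 5.6 uses a rare record that names the distribution, as do Ben-David et al. (2023) and Lechner et al. (2025). The proof of Lemma 4.1 updates one coordinate at a time, like the Gibbs sampler and the knockoff construction of Candès et al. (2018). We have not found the lemma or the repair check in earlier work.

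## 4 Method: Repairing Blocks from a Reserve

### 4.1 The repair check

The inputs are a test $\phi$ on $n$ records, integers $q\ge100$, $K\ge n$ and $\lambda\ge0$, and a rate $\rho\in(0,q-1]$. Put
$$\ell=q^6K,\qquad s=(q-1)\ell .$$
The first $s$ records form the *reserve*. Later records are cut into consecutive *blocks* of length $\ell$. For a set $S$ of $\ell$ records, let $U(S)$ be the average of $\phi$ over all ordered $n$-tuples of distinct members of $S$. Records at different positions count as distinct.

Let $M$ be a subset of a block. A *repair* of $M$ is a set $S$ of $\ell$ records, taken from $M$ and the reserve, such that
$$|S\cap M|\ge|M|-3\ell/q\qquad\text{and}\qquad U(S)>\tfrac12 .$$
A block *passes* if every one of its subsets has a repair. With $J_t$ the number of blocks that have passed by time $t$, we publish
$$\widehat B_t=\max\Big\{-1,\ \big\lceil\rho\ell\,(J_t-\lambda)-t/q\big\rceil-1\Big\}.\tag{1}$$
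Each passing block thus earns a credit of $\rho\ell$ moves, and $\lambda$ pays for the attacker's lookahead. In the *fixed-reserve* variant, a list of $s$ values chosen in advance takes the place of the first $s$ records.

The check is sound because one choice of $M$ is the set of uncorrupted records. A repair of that set contains no corrupted record of the block. It consists of genuine values and of reserve records that were fixed before those values were seen. The reserve itself may be entirely forged.

### 4.2 An exchange lemma

The difficulty is to show that honest blocks pass. There are $2^\ell$ subsets to repair, and the worst one depends on both the block and the reserve. The following lemma handles all of them. Write $[q]=\{1,\dots,q\}$.

**Lemma 4.1 (Exchange).** *Let $q\ge2$ and let $v$ be uniform on $[q]^\ell$. Let $G\subseteq[\ell]$ be a random set, depending on $v$ in any way, that contains $\{i:v_i\le2\}$. Then there is a random $y$, also uniform on $[q]^\ell$, with $\{i:y_i\ne v_i\}=G$.*

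Arrange the reserve and one block in $\ell$ columns of $q$ records, with $v_i$ marking the block's record in column $i$. The lemma lets us swap out any chosen records, together with a further fraction of about $2/q$, and obtain another exactly i.i.d. sample.

## 5 Theoretical Guarantees

All proofs are in Appendix A.

### 5.1 Adaptivity costs nothing in rate

**Theorem 5.1 (Lossless conversion).** *Fix a null $\mathcal P$, a menu, a lookahead function $L$ and $\alpha\in(0,1)$. Let $\widehat B^0$ be $\frac15$-valid against the memoryless attackers with this menu, and put*
$$\rho^0(Q)=\sup\big\{\eta>0:\ Q^n(\widehat B^0_n\ge\eta n)\ge\tfrac34\text{ for infinitely many }n\big\},$$
*with $\sup\emptyset=0$.*

*(a) There is a tolerance that is $\alpha$-valid against all attackers with this menu and lookahead $L$, and that attains rate $\rho^0(Q)$ at every law $Q$.*

*(b) For every countable family of laws, there is a tolerance that is $\alpha$-valid against all offline attackers with this menu, and that attains rate $\rho^0(Q)$ at every $Q$ in the family.*

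Since memoryless attackers are online, the theorem is an equivalence. The same rates are attainable against both classes, separately for forging, altering, withholding and each combination of them. No convexity, compactness or domination is assumed. In part (a), a single certificate serves all alternatives.

### 5.2 How long the conversion takes

**Theorem 5.2 (Time to certify).** *Let $0<\gamma<\eta<1$ and $\alpha,\beta\in(0,1)$. There is a constant $C=O(\gamma^{-11})$, depending only on $\gamma$, with the following property. Let $\phi$ be a test on $n$ records, and suppose that one of these cases holds.*

*(a) $\phi$ is $\eta$-robust, and $t_0=C\big(n^2+n\log\frac1\beta+\log\frac1\alpha\big)$.*

*(b) $\phi$ is $\eta$-robust online, $n\ge C$, and $t_0=C\big(n+n\log\frac1\beta+\log\frac1\alpha\big)$.*

*Then, for suitable parameters, the tolerance (1) is $\alpha$-valid against all attackers with all three moves and a blind start of length $\gamma t_0$. Under every $Q$ with $F(Q)\ge\frac34$,*
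$$\mathbb P\big(\widehat B_t\ge(\eta-\gamma)t\text{ for all }t\ge t_0\big)\ge1-\beta .\tag{2}$$
*For any one such $Q$, some fixed reserve gives (2) together with validity against all offline attackers.*

Case (a) turns a classical fixed-sample test into an anytime certificate against bursts. Case (b) prices foresight. Khosravi and Huo (2026) found that, for their constant bets, the best offline replacement attack can be run online. Case (b) gives a version of this for every hypothesis. Apart from the slack $\gamma$, foresight costs at most a constant factor in records, provided that the attacker starts blind or the alternative is known.

### 5.3 Attainable rates and confidence sets

**Corollary 5.3 (Attainable rates).** *Let the menu contain replacement, let $\alpha\le\frac15$, and let $\rho$ map a family $\mathcal Q$ of laws into $[0,1]$. The following are equivalent.*

*(i) Some tolerance that is $\alpha$-valid against online attackers attains rate $\rho(Q)$ at every $Q\in\mathcal Q$.*

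*(ii) For each rational $\eta\in(0,1)$ there are countably many $\eta$-robust tests such that, at every $Q\in\mathcal Q$ with $\rho(Q)>\eta$, one of them has power at least $\frac34$.*

The best rate at a single $Q$ is therefore the supremum of the $\eta$ for which an $\eta$-robust test detects $Q$. By Theorem 5.1(b), it is the same against offline attackers. On a finite space it equals $\inf_{P\in\mathcal P}d(Q,P)$, which recovers the rate $\delta$ for flipped votes.

**Corollary 5.4 (Confidence sets).** *Let $\theta$ map a model $\mathcal M$ into a separable metric space. Suppose that an estimator on $n$ records falls within distance $\varepsilon$ of $\theta(P)$ with probability at least $\frac34$, under every $Q'$ with $d(Q',P)\le\eta$ and for every $P\in\mathcal M$. With $t_0$ as in Theorem 5.2(a), there are sets $\Theta_t(b)$, computed from the first $t$ records, such that for every $P\in\mathcal M$:*

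*(i) Under any online attack, with probability at least $1-\alpha$, $\theta(P)\in\Theta_t(b)$ for all $t$ and all $b\ge N_t$.*

*(ii) With no attack, with probability at least $1-\beta$, $\Theta_t(b)$ lies within distance $2\varepsilon$ of $\theta(P)$ for all $t\ge t_0$ and all $b\le(\eta-\gamma)t$.*

### 5.4 Neither the delay nor the blind start can be removed

**Theorem 5.5 (The delay is quadratic).** *For each $n\ge24$ there are a null on $[0,1]$ and a $\frac12$-robust test on $n$ records with power $1$ at the uniform law $Q$, with the following property. Every tolerance that is $\frac14$-valid against online attackers that replace has*
$$Q^t(\widehat B_t\ge t/4)<\tfrac34\qquad\text{for all }t<\tfrac14\lfloor n^2/128\rfloor .$$

**Theorem 5.6 (Unlimited foresight).** *Let $\mathcal P$ be the laws on $\{0,1\}^{\mathbb N}$ that have a density with respect to the fair-coin measure. For each $\varepsilon\in(0,1)$ there is a family $(Q_z)$ of laws with these properties.*

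*(a) Some tolerance almost surely makes no false statement against any online attacker, and attains rate $1$ at every $Q_z$.*

*(b) For every tolerance that is $\alpha$-valid against offline attackers that only insert, there is a $z$ such that, under $Q_z$, $\liminf_t\widehat B_t/t\le\varepsilon$ with probability at least $1-\alpha$.*

So Theorem 5.1(a) fails for offline attackers, and Theorem 5.2 fails without the blind start. Each attacker used in the proof of (b) looks only finitely far ahead. The bound $L$ in Theorem 5.1 may be as large as we like, but it has to be known.

## 6 Conclusion and Discussion

For every claim about the law of i.i.d. records, adaptive rigging allows the same certified rates as random contamination. The price is a quadratic delay that does not depend on the sample space. The attacker's knowledge can lower the rate only when it reaches arbitrarily far ahead from the very start.

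**Limitations.** The results are information-theoretic. The constants are large, and checking a block takes time exponential in its length. We assume i.i.d. genuine values, whereas Khosravi and Huo (2026) allow dependence and drift for their particular null. Growth is guaranteed only when the records are i.i.d., which includes memoryless attacks on a correct claim. An adaptive attacker that corrupts the reserve may silence the certificate, although it cannot raise the probability of a false statement above $\alpha$.

## Appendix A: Proofs

### A.1 Notation and standard facts

For finite measures, $\|\nu\|$ is the total mass and $\wedge,\vee$ are the minimum and maximum. Thus $d(P,Q)=1-\|P\wedge Q\|$. For the Kullback–Leibler divergence we use the chain rule, convexity, superadditivity against a product measure, and Pinsker's inequality $d\le\sqrt{\mathrm{KL}/2}$. We also use two classical bounds.

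*Hoeffding (1963).* If $S$ consists of $\ell$ i.i.d. draws from $Q$, then $\mathbb P(U(S)\le F(Q)-x)\le e^{-2\lfloor\ell/n\rfloor x^2}$ for $x>0$.

*Maximal ergodic inequality (Wiener, 1939).* If $\xi_1,\xi_2,\dots$ is stationary and nonnegative, then $\mathbb P(\exists\,m:\ \xi_1+\dots+\xi_m>xm)\le\mathbb E\xi_1/x$ for $x>0$.

### A.2 Proof of Lemma 4.1

We choose $y_1,\dots,y_\ell$ in turn, so that $(y_1,\dots,y_k,v_{k+1},\dots,v_\ell)$ is uniform after step $k$.

At step $k$, condition on $R=(y_1,\dots,y_{k-1},v_{k+1},\dots,v_\ell)$. By induction, $v_k$ is uniform given $R$. Put
$$b(x)=\mathbb P(v_k=x,\ k\in G\mid R).$$
Then $b(1)=b(2)=1/q\ge b(x)$ for all $x$. Hence no $b(x)$ exceeds half of $\sum_xb(x)$. Form a circle from half-open arcs of lengths $b(1),\dots,b(q)$. No arc contains two antipodal points.

If $k\notin G$, set $y_k=v_k$. If $k\in G$, pick a uniform point of arc $v_k$ and let $y_k$ be the index of the arc containing its antipode. In the second case $y_k\ne v_k$.

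Given $R$ and $k\in G$, the chosen point is uniform on the circle, and so is its antipode. Therefore $\mathbb P(y_k=x,\ k\in G\mid R)=b(x)$. Also $\mathbb P(y_k=x,\ k\notin G\mid R)=1/q-b(x)$. So $y_k$ is uniform given $R$, which completes the step. ∎

### A.3 Growth without an attack

**Lemma A.1.** *Let $\phi$ be any test and let $F(Q)\ge\frac34$. Under $Q$, with probability at least $1-2qe^{-K/n}$,*
$$\widehat B_t\ge\Big(\rho-\frac{2\rho+2}{q}\Big)t\qquad\text{for all }t\ge q(q+\lambda)\ell .$$
*The same holds for some fixed reserve, depending on $Q$.*

*Proof.* Generate the reserve and one block as follows. Take an i.i.d. array $(Y_{i,x})_{i\in[\ell],\,x\in[q]}$ with law $Q$ and an independent uniform $v\in[q]^\ell$. The block is $(Y_{i,v_i})_{i\le\ell}$ and the remaining entries are the reserve. This gives the correct joint law.

If the block fails, let $M\subseteq[\ell]$ be the first subset, in a fixed order, that has no repair. Otherwise let $M=[\ell]$. Conditionally on the array, apply Lemma 4.1 with
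$$G=([\ell]\setminus M)\cup\{i:v_i\le2\}.$$
The resulting $y$ is uniform given the array, so $S=(Y_{i,y_i})_{i\le\ell}$ is i.i.d. with law $Q$. Every member of $S$ belongs to $M$ or to the reserve, and $|S\cap M|\ge|M|-\#\{i:v_i\le2\}$.

A failure therefore forces $U(S)\le\frac12$ or $\#\{i:v_i\le2\}>3\ell/q$. By Hoeffding's inequalities, its probability is at most
$$e^{-\lfloor\ell/n\rfloor/8}+e^{-2\ell/q^2}\le2e^{-K/n}.$$

The failure indicators of successive blocks are i.i.d. given the reserve, hence stationary. By the maximal inequality, with probability at least $1-2qe^{-K/n}$ the fraction of failed blocks never exceeds $1/q$. At least $t/\ell-q$ blocks are complete at time $t$. So for $t\ge q(q+\lambda)\ell$,
$$\ell(J_t-\lambda)\ge(1-1/q)t-(q+\lambda)\ell\ge(1-2/q)t .$$
Substituting in (1) and using $1\le t/q$ gives the bound. The probability is an average over the reserve, which is independent of the blocks, so some fixed reserve does at least as well. ∎

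### A.4 What a repair implies

Fix a law $P$ and arbitrary values for the reserve. For integers $0\le u\le q\ell$ and $0\le j\le\min(u,\ell)$, let $\mathcal E_{u,j}$ be the following event: some $j$ of $X_1,\dots,X_u$, together with $\ell-j$ reserve records, form a set $S$ with $U(S)>\frac12$.

**Lemma A.2.** *Suppose that $\mathbb P(\mathcal E_{u,j})\ge e^{-K}$. Then there are random pairs $Z_k=(I_k,V_k)$, $k\le\ell$, with $V_k\in\mathcal X$, that have the following properties. Here $Z^k=(Z_1,\dots,Z_k)$, and $\pi_k$ is the conditional law of $V_{k+1}$ given $Z^k$.*

*(a) $\mathbb E\phi(V_1,\dots,V_n)>\frac12$.*

*(b) For $0\le k<K$ we have $\|\pi_k\wedge\frac u\ell P\|\ge\frac j\ell-e_k$, where $e_k\ge0$ and $\mathbb Ee_k\le q^{-2}$.*

*(c) If $K\ge q^3n^2$, some law $Q'$ has $F(Q')>\frac14$ and $\|Q'\wedge\frac u\ell P\|\ge\frac j\ell-\frac1q$.*

*Proof.* List $X_1,\dots,X_u$ and then the reserve as $Y_1,\dots,Y_m$, where $m=u+s\le2q\ell$. These variables are independent. Their laws $\Lambda_i$ equal $P$ for $i\le u$ and are point masses for $i>u$.

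Condition on $\mathcal E_{u,j}$, and let $S$ be the first set that witnesses it. Let $I_1,\dots,I_\ell$ be the indices of $S$ in uniformly random order, and put $V_k=Y_{I_k}$. The sequence $(Z_k)$ is exchangeable, and
$$\mathbb E\phi(V_{k+1},\dots,V_{k+n})=\mathbb EU(S)>\tfrac12\qquad(0\le k\le\ell-n).\tag{3}$$
This proves (a).

*A density bound.* Put $c=\log(2eq)$, so that $1\le c\le\sqrt q$. Consider a reference law under which $I_1,\dots,I_k$ are i.i.d. uniform on $[m]$ and independent of $Y\sim\bigotimes_i\Lambda_i$. With respect to it, our law of $(I_1,\dots,I_k,Y)$ has density at most
$$\frac{e^K\,m^k}{\ell(\ell-1)\cdots(\ell-k+1)}\le e^{K+ck},\tag{4}$$
because the denominator is at least $(\ell/e)^k$.

*Proof of (b).* Let $A$ be the set of indices $i\le u$ that do not occur among $I_1,\dots,I_k$. For $i\in A$, let $P_i$ be the conditional law of $Y_i$ given $Z^k$. Under the reference law, these $Y_i$ are i.i.d. with law $P$ given $Z^k$. So (4), the chain rule and superadditivity give
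$$\mathbb E\sum_{i\in A}\mathrm{KL}(P_i\|P)\le K+ck\le2cK .$$
By the Pinsker and Cauchy–Schwarz inequalities, $\mathbb E\sum_{i\in A}d(P_i,P)\le\sqrt{ucK}$.

Let $\nu=\mathbb P(V_{k+1}\in\cdot\,,\ I_{k+1}\le u\mid Z^k)$, so that $\nu\le\pi_k$. Given $Y$ and $Z^k$, the next index is uniform on the $\ell-k$ remaining indices of $S$, and at least $j-k$ of them lie in $A$. Hence
$$(\ell-k)\nu\le\sum_{i\in A}P_i,\qquad(\ell-k)\|\nu\|\ge j-k .$$
The part of $(\ell-k)\nu$ that exceeds $uP$ therefore has mass at most $\sum_{i\in A}d(P_i,P)$, and
$$\|\ell\pi_k\wedge uP\|\ge\|(\ell-k)\nu\wedge uP\|\ge j-k-\sum_{i\in A}d(P_i,P).$$
So (b) holds with $e_k=\big(k+\sum_{i\in A}d(P_i,P)\big)/\ell$. Indeed,
$$\mathbb Ee_k\le K/\ell+\sqrt{cqK/\ell}\le q^{-6}+q^{-9/4}\le q^{-2}.$$

*Proof of (c).* Let $\Lambda$ be the law of $(I,Y_I)$ when $I$ is uniform on $[m]$ and independent of $Y\sim\bigotimes_i\Lambda_i$. Let $\Pi_k$ be the conditional law of $Z_{k+1}$ given $Z^k$, and put $\Delta_k=\mathbb E\,\mathrm{KL}(\Pi_k\|\Lambda)\ge0$. By exchangeability and convexity, $\Delta_k$ is nondecreasing.

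The indices $I_k$ are distinct, so (4) also bounds the density of $Z^\ell$ with respect to $\Lambda^\ell$. The chain rule gives $\sum_{k<\ell}\Delta_k\le K+c\ell\le2c\ell$. Hence $\Delta_k\le4c$ for $k\le\ell/2$.

Let $\tau_k$ be the expected divergence of the conditional law of $(Z_{k+1},\dots,Z_{k+n})$ given $Z^k$ from $\Pi_k^n$. Each marginal of that conditional law is $\Pi_k$, so
$$\tau_k=\sum_{i=0}^{n-1}(\Delta_{k+i}-\Delta_k).$$
Since $K+n\le\ell/2$, telescoping gives
$$\sum_{k<K}\tau_k\le\sum_{i<n}4ci\le2cn^2 .$$
Choose $k<K$ with $\tau_k\le2cn^2/K$. By Pinsker's inequality, the expected total variation distance between the two laws is at most $n\sqrt{c/K}\le q^{-5/4}\le0.01$.

With (3), this gives $\mathbb EF(\pi_k)>0.49$, and so $\mathbb P(F(\pi_k)>\frac14)\ge0.24$. By (b) and Markov's inequality, $\mathbb P(e_k>1/q)\le0.01$. Some realization of $\pi_k$ therefore has both required properties. ∎

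### A.5 Validity

A *cheap triple* is a triple $(f,r,w)$ of numbers of insertions, replacements and withholdings that the menu allows, with $f+r\le\ell$ and $f+r+w\le\rho\ell$. A pair $(u,j)$ with $0\le j\le\min(u,\ell)$ is *feasible* if, for some cheap triple,
$$u=\ell-f+w,\qquad j\ge\ell-f-r-3\ell/q .\tag{5}$$
Feasible pairs have $u\le(1+\rho)\ell\le q\ell$. Consider the condition

> **(H)** $\mathbb P(\mathcal E_{u,j})<e^{-K}$ for every $P\in\mathcal P$, all reserve values and every feasible $(u,j)$.

**Lemma A.3.** *Assume (H), and let $P\in\mathcal P$. Consider an attacker with the given menu for which the genuine values after position $h(s)+\lambda$ are i.i.d. with law $P$ and independent of the reserve. Then (1) makes a false statement with probability at most $4q^4\ell^3e^{-K}$. With a fixed reserve, the same bound holds for every offline attacker with the given menu.*

*Proof.* For $a\ge0$, let $\xi_a=1$ if some feasible $\mathcal E_{u,j}$ holds for the shifted sequence $X_{a+1},X_{a+2},\dots$, and $\xi_a=0$ otherwise. Given the reserve, the $\xi_a$ with $a\ge h(s)+\lambda$ form a stationary sequence. By (H) and a union bound, their mean is at most $4q\ell^2e^{-K}$. The maximal inequality with $x=1/(q^3\ell)$ shows that, outside an event of probability $4q^4\ell^3e^{-K}$,
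$$\sum_{h(s)\le a<h(t)}\xi_a\le\lambda+\frac{h(t)}{q^3\ell}\qquad\text{for all }t\ge s.\tag{6}$$
With a fixed reserve, the whole sequence $(\xi_a)_{a\ge0}$ is stationary and does not depend on the attacker. Applying the inequality from $a=0$ gives (6) again.

Assign to each block the moves made after the preceding record and up to the block's last record. Suppose that a block passes with at most $\rho\ell$ moves, and let $(f,r,w)$ count them. If $a$ genuine values were used before the block, then it uses the next $u=\ell-f+w$ values. Its $\ell-f-r$ uncorrupted records are among these. They have a repair, so a feasible $\mathcal E_{u,j}$ holds at position $a$, and $\xi_a=1$.

Here $u\ge1$, because $\mathcal E_{0,0}$ is determined by the reserve and so is empty by (H). Different such blocks therefore have different values of $a$, and (6) bounds their number. Every other passing block contains more than $\rho\ell$ moves. Hence
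$$N_t\ge\rho\ell\Big(J_t-\lambda-\frac{h(t)}{q^3\ell}\Big).\tag{7}$$

A false statement at time $t$ means $N_t<\rho\ell(J_t-\lambda)-t/q$. In that case $t>s$ and $N_t\le\rho t$, so $h(t)\le qt$ and $\rho\,h(t)/q^3\le t/q$. This contradicts (7). ∎

### A.6 Proof of Theorem 5.2

Take $q=\max(100,\lceil9/\gamma\rceil)$, $\rho=\eta-5/q$, $\lambda=0$ and $C=2q^{11}$. Put
$$K=\big\lceil q^3\big(n^p+n\log\tfrac1\beta+\log\tfrac1\alpha\big)\big\rceil,$$
with $p=2$ in case (a) and $p=1$ in case (b). These choices give
$$4q^4\ell^3e^{-K}=4q^{22}K^3e^{-K}\le e^{-K/2}\le\alpha,\qquad2qe^{-K/n}\le\beta .$$
They also give $q^2\ell\le t_0$ and $s\le\gamma t_0$. Since $\rho-(2\rho+2)/q\ge\eta-9/q\ge\eta-\gamma$, Lemma A.1 yields (2). By Lemma A.3, it remains to verify (H) for the full menu.

Suppose that (H) fails for some $P\in\mathcal P$, some reserve and some $(u,j)$ satisfying (5). Since $u/\ell\le1+w/\ell$, any law $\pi$ with $\|\pi\wedge\frac u\ell P\|\ge\frac j\ell-e$ satisfies
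$$d(\pi,P)\le\frac{f+r+w}{\ell}+\frac3q+e\le\eta-\frac2q+e .\tag{8}$$

*Case (a).* Lemma A.2(c) and (8) give a law $Q'$ with $d(Q',P)\le\eta$ and $F(Q')>\frac14$. This contradicts $\eta$-robustness.

*Case (b).* We build an online attacker whose records have the law of $V_1,\dots,V_n$ in Lemma A.2. Having generated $Z^k$, it receives a fresh value $X_{k+1}\sim P$ and draws $V_{k+1}$ from a maximal coupling of $P$ and $\pi_k$. It delivers $V_{k+1}$, which is a replacement only if $V_{k+1}\ne X_{k+1}$. It then privately draws $I_{k+1}$ from its conditional law given $Z^k$ and $V_{k+1}$.

Given the past, this step is a replacement with probability $d(\pi_k,P)$. So $N_n-\sum_{k<n}d(\pi_k,P)$ is a sum of martingale differences, with variance at most $n/4$. Since $n\ge25q^2$, it exceeds $n/q$ with probability at most $0.01$. By Lemma A.2(b), $\sum_{k<n}e_k$ exceeds $n/q$ with probability at most $0.01$.

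Outside these two events, (8) gives $N_n\le\eta n$. By Lemma A.2(a),
$$\mathbb E\big[\phi(W_1,\dots,W_n)\mathbf 1\{N_n\le\eta n\}\big]>0.48 .$$
This contradicts $\eta$-robustness online. ∎

### A.7 Proof of Theorem 5.1

Consider tuples of rationals $0<\rho<\eta$ and integers $n,q$ with
$$n\ge\frac{100(1+\rho)^2}{(\eta-\rho)^2},\qquad q\ge\max(200n,\ 1+\rho).\tag{9}$$
For such a tuple let $\phi=\mathbf 1\{\widehat B^0_n\ge\eta n\}$.

*Step 1: (H) holds whenever $K\ge q^3n^2$.* Suppose that it fails for $P\in\mathcal P$ and a cheap triple $(f,r,w)$. Put $x=(\ell-f-r)/\ell$ and $\kappa=u/\ell\ge x$. Lemma A.2(c) and (5) give a law $Q'$ with
$$F(Q')>\tfrac14,\qquad\|Q'\wedge\kappa P\|\ge x-4/q .$$
Scale $Q'\wedge\kappa P$ down, or increase it within $\kappa P$, to obtain a measure $\nu\le\kappa P$ with $\|\nu\|=x$ and $\|(\nu-Q')^+\|\le4/q$. Some convex combination $Q''$ of $\nu$ and $\nu\vee Q'$ has mass one. It satisfies $Q''\ge\nu$ and $d(Q',Q'')\le4/q$. Therefore
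$$F(Q'')>\tfrac14-4n/q\ge0.23 .\tag{10}$$

We now produce $Q''$ by a memoryless attack. Let $H=(Q''-\nu)/(1-x)$, arbitrary if $x=1$. At each step the attacker inserts a draw from $H$ with probability $f/(\ell+w)$. Otherwise it takes the next value and delivers it with probability $d\nu/d(\kappa P)$. A value that is not delivered is replaced by a draw from $H$ or withheld, in the proportion $r:w$.

Since $f+u=\ell+w$, the three moves have probabilities $f/(\ell+w)$, $r/(\ell+w)$ and $w/(\ell+w)$. So the attacker respects the menu, and its records are i.i.d. with law $\nu+(1-x)H=Q''$.

The numbers of moves per record are i.i.d. with mean $(f+r+w)/\ell\le\rho$. Each is a geometric variable of mean at most $\rho$ plus an independent indicator, so its variance is at most $(1+\rho)^2$. By (9) and Chebyshev's inequality, $\mathbb P(N_n>\eta n)\le0.01$. The validity of $\widehat B^0$ then gives
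$$F(Q'')\le\mathbb P(\widehat B^0_n\ge N_n)+\mathbb P(N_n>\eta n)\le0.21,$$
which contradicts (10).

*Step 2: combining the tuples.* Enumerate the tuples by $i=1,2,\dots$. For tuple $i$, choose $K\ge\max(q^3n^2,i)$ so large that the error in Lemma A.3 is at most $\alpha2^{-i}$ and that $2qe^{-K/n}\le1/q$. Set $\lambda=L(s)$, and let $\widehat B^{(i)}$ be the tolerance (1).

Publish $\widehat B_t=\max_i\widehat B^{(i)}_t$. At each time, all but finitely many terms equal $-1$. By Lemma A.3 and a union bound, $\widehat B$ is $\alpha$-valid against attackers with lookahead $L$.

Fix $Q$ and rationals $0<\rho<\eta<\rho^0(Q)$. Some $n$ satisfying (9) has $F(Q)\ge\frac34$. For every large $q$, Lemma A.1 then gives
$$\liminf_t\widehat B_t/t\ge\rho-(2\rho+2)/q$$
with probability at least $1-1/q$. Letting $q\to\infty$ and then $\rho\uparrow\rho^0(Q)$ proves (a).

For (b), enumerate the pairs consisting of a tuple and a law $Q$ in the countable family with $F(Q)\ge\frac34$. Use the fixed reserves from Lemma A.1 and argue in the same way. ∎

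### A.8 Proofs of Corollaries 5.3 and 5.4

*Corollary 5.3.* Assume (ii). Apply Theorem 5.2(a) to every listed test, with all rational $\gamma$ and $\beta$, giving the $i$th instance level $\alpha2^{-i}$. At time $t$, publish the maximum of the first $t$ tolerances. This is $\alpha$-valid. Letting $\beta$ and $\gamma$ tend to zero shows that it attains rate $\rho(Q)$.

Assume (i). If $d(Q',P)\le\eta$, a memoryless attacker produces $Q'$ by replacing each value with probability $d(Q',P)$. So for rational $\eta'>\eta$ and $n\ge100/(\eta'-\eta)^2$, the test $\mathbf 1\{\widehat B_n\ge\eta'n\}$ has power at most $0.21$ at $Q'$ when $P\in\mathcal P$. These countably many tests are thus $\eta$-robust. If $\rho(Q)>\eta$, take $\eta'<\rho(Q)$. The power at $Q$ then tends to one as $n\to\infty$. ∎

*Corollary 5.4.* Let $\hat\theta$ be the estimator. For each candidate $\vartheta$, the test $\phi_\vartheta=\mathbf 1\{\mathrm{dist}(\hat\theta,\vartheta)>\varepsilon\}$ is $\eta$-robust for the null $\{P\in\mathcal M:\theta(P)=\vartheta\}$. Let $\widehat B^\vartheta$ be its tolerance from Theorem 5.2(a), and put $\Theta_t(b)=\{\vartheta:\widehat B^\vartheta_t<b\}$. Validity at $\vartheta=\theta(P)$ gives (i).

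For (ii), let $\phi^*=\mathbf 1\{\mathrm{dist}(\hat\theta,\theta(P))\le\varepsilon\}$, which has power at least $\frac34$ at $P$. If $\mathrm{dist}(\vartheta,\theta(P))>2\varepsilon$, then $\phi_\vartheta\ge\phi^*$. The tolerance (1) is monotone in the test, so one application of Lemma A.1 to $\phi^*$ excludes all such $\vartheta$ together. ∎

### A.9 Proof of Theorem 5.5

Let $D=\lfloor n^2/128\rfloor$, and let $\mathcal P$ consist of the laws supported on at most $D$ points. The test rejects when its $n$ records are distinct, so it has power $1$ at the uniform law.

A law within distance $\frac12$ of $\mathcal P$ gives mass at least $\frac12$ to some set of $D$ points. Except with probability $e^{-n/8}\le e^{-3}$, at least $k=\lceil n/4\rceil$ draws fall in that set. The chance that $k$ such draws are distinct is largest for equal probabilities, so it is at most $e^{-k(k-1)/(2D)}\le e^{-2}$. Since $e^{-3}+e^{-2}<\frac14$, the test is $\frac12$-robust.

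Now let $P$ be uniform on $D$ independent uniform points of $[0,1]$. An online attacker replaces each genuine value that has appeared before by a fresh uniform point. Averaged over $P$, the records are exactly i.i.d. uniform, and $\mathbb EN_t\le t^2/(2D)$. Validity and Markov's inequality give
$$Q^t(\widehat B_t\ge t/4)\le\tfrac14+\mathbb P(N_t>t/4)\le\tfrac14+2t/D .$$
This is below $\frac34$ when $t<D/4$. ∎

### A.10 Proof of Theorem 5.6

Let $\Lambda$ be the fair-coin measure on $\mathcal X=\{0,1\}^{\mathbb N}$. Enumerate the finite binary strings, so that each $z\in\mathcal X$ is also a function from strings to bits. Say that $x\in\mathcal X$ *obeys $z$ at step $i$* if
$$x_{2i}=z(x_1x_3\cdots x_{2i-1}).$$
Let $A_z$ consist of $z$ and all $x$ that obey $z$ at every step. Then $\Lambda(A_z)=0$. Let $\mu_z$ be the law with fair odd bits that obeys $z$ at every step, and put
$$Q_z=(1-\varepsilon)\mu_z+\varepsilon\delta_z .$$

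*(a)* Define
$$\widehat B_t=\#\{i\le t:\ W_i\in A_{W_k}\text{ for some }k<i\}-1 .$$
Against an online attacker, the genuine values after position $h(k)$ are independent of $W_k$. Under the null they have a density, so almost surely none lies in $A_{W_k}$. Every counted record is thus inserted or replaced, and $\widehat B_t<N_t$.

Under $Q_z$, the record $z$ appears at a finite time and every later record is counted. Hence $\widehat B_t/t\to1$.

*(b)* Fix $t$. Let $P_{z,m}$ obey $z$ at steps $1,\dots,m$ and have fair bits elsewhere. Its density is at most $2^m$, so it is in the null. Put
$$\Gamma=\int\mu_z^t\,\Lambda(dz),\qquad\Gamma_m=\int P_{z,m}^t\,\Lambda(dz).$$
With probability at least $1-t^22^{-m}$, the first $m$ odd bits of the $t$ draws form distinct strings. On this event, the later even bits under $\Gamma$ are values of the random function $z$ at distinct new strings, so they are independent fair bits. Therefore $d(\Gamma,\Gamma_m)\le t^22^{-m}$.

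Consider the following offline attacker. It reads $X_1,\dots,X_t$ and draws $z'$ from the conditional law of $z$ given these values in the model $\Gamma$. At each step it inserts $z'$ with probability $\varepsilon$, and otherwise delivers the next genuine value. So $N_t$ is binomial with parameters $t$ and $\varepsilon$.

If the first $t$ genuine values had law $\Gamma$, the first $t$ records would have law exactly $\int Q_z^t\,\Lambda(dz)$. Apply validity to each $P_{z,m}$, average over $z$, and let $m\to\infty$. This gives
$$\int Q_z^t\big(\widehat B_t\ge\varepsilon t+t^{2/3}\big)\,\Lambda(dz)\le\alpha+\mathbb P(N_t>\varepsilon t+t^{2/3})\le\alpha+e^{-2t^{1/3}} .$$

If $\liminf_t\widehat B_t/t>\varepsilon$, the event on the left holds for all large $t$. By Fatou's lemma,
$$\int Q_z^\infty\big(\liminf_t\widehat B_t/t>\varepsilon\big)\,\Lambda(dz)\le\alpha .$$
The integrand is thus at most $\alpha$ for some $z$. ∎
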